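# Fourier Sketches for Approximate Sub-string Matching in Random Binary Strings: Number of Coefficients versus Precision

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many Fourier coefficients of a uniformly random binary string of length $N$ must be stored in order to locate one substring of length $M=N^{\mu}$, $0<\mu<1$, in which up to $\eta M$ symbols have been flipped. Here $0<\eta<\frac12$ is fixed, the flips are independent of the string, the frequencies are any real numbers chosen in advance, and decoding time is unrestricted. For coefficients stored to $b$ bits of precision, with $\log_2N\le b\le\frac NM\ln^2N$, we show that the answer is $\Theta\big(\frac NM\cdot\frac{\log^2N}{b}\big)$. In particular, the sketching complexity $O(\frac NM\log N)$ of Janakiraman, Vem, Narayanan and Chamberland cannot be improved with $O(\log N)$-bit coefficients, where counting bits gives only $\Omega(N/M)$. Higher precision does reduce the number of coefficients, but leaves the total at $\Theta(\frac NM\log^2N)$ bits. The lower bound rests on a discrete Stam-type inequality and extends to shift-invariant additive sketches over any countable abelian group. It does not cover exact matching.

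## I. Introduction and Problem Statement

We work in the random model of [1]. A database $\vec x=(x[0],\dots,x[N-1])$ is uniform on $\{\pm1\}^N$, and only a sketch of it is kept. Throughout, $0<\mu<1$ and $0<\eta<\frac12$ are fixed, $M=N^{\mu+o(1)}$, and $N\to\infty$.

**Approximate Pattern Matching:** The query is $y[i]=x[\tau+i]\,e[i]$ for $0\le i<M$. The position satisfies $0\le\tau\le N-M$, and $\vec e\in\{\pm1\}^M$ has at most $\eta M$ entries equal to $-1$. The pair $(\tau,\vec e)$ is arbitrary but independent of $\vec x$. A decoder sees $\vec y$ and the sketch and must output $\tau$. Its success probability is taken in the worst case over $(\tau,\vec e)$. We call a sketch *reliable* if this probability tends to 1 for some decoder.

**Fourier Sketches:** Let $X(\omega)=\sum_nx[n]e^{-2\pi\mathrm i\omega n}$. An $(m,b)$-*Fourier sketch* stores the real and imaginary parts of $X(\omega_k)/\sqrt N$, $1\le k\le m$, each rounded to the nearest multiple of $2^{-b}$. The real frequencies $\omega_k$ may be random, but are independent of $(\vec x,\tau,\vec e)$. This includes any such subset of a DFT of $\vec x$, with any amount of zero padding.

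**Shift-Invariant Additive Sketches:** These have the form $Z=\sum_nx[n]\,T^nv$, where $v$ lies in a countable abelian group and $T$ is an automorphism of that group. An example is the folding of $\vec x$ modulo $q$, which is the time-domain form of a sub-sampled DFT. Sketches of this kind can be computed on separate pieces of the database and merged exactly.

Janakiraman, Vem, Narayanan and Chamberland [1] gave a sparse Fourier transform algorithm for $\eta\le\frac16$ with a stated sketching complexity of $O(\frac NM\log N)$ coefficients. We ask whether other frequencies or a better decoder can lower this number.

The question depends on precision. With unlimited precision, a single coefficient at an irrational frequency such as $1/(2\pi)$ determines $\vec x$. Fano's inequality shows that any reliable sketch has $\Omega(\frac NM\log N)$ bits, but for machine-word coefficients this gives only $m=\Omega(N/M)$. To close the gap one must show that the low-order bits of the coefficients are of limited use. On a binary string those bits can carry real arithmetic information, and our own scheme exploits it.

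## II. Main Results and Relation to Prior Work

Put $\rho=1-2\eta$ and $\kappa=\ln\frac1{1-\rho^2}$.

**Theorem 1 (Lower bound).** *Fix $P\in(0,1]$. For every $b=b(N)\ge0$, an $(m,b)$-Fourier sketch with success probability at least $P-o(1)$ satisfies*
$$m\ \ge\ (P-o(1))\,\frac NM\cdot\frac{\ln N}{\kappa\,(1+2b/\log_2M)+5}.$$

**Theorem 2 (Upper bound).** *For $\log_2N\le b\le\frac NM\ln^2N$ there is a reliable $(m,b)$-Fourier sketch with $m=O\big(\frac NM\cdot\frac{\ln^2N}b\big)$. If also $b/\ln N\to\infty$ and $b=N^{o(1)}$, one can achieve*
$$2mb\le\frac{1+o(1)}{\rho^2}\,\frac NM\ln N\log_2M .$$

**Theorem 3 (Additive sketches).** *A shift-invariant additive sketch with success probability at least $P-o(1)$ has entropy at least $\frac{P-o(1)}\kappa\frac NM\ln N\ln M$ nats. There is a reliable one with entropy at most $\frac{1+o(1)}{\rho^2}\frac NM\ln N\ln M$ nats.*

These results have the following consequences.

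- With $b=O(\log N)$, every reliable Fourier sketch has $\Omega(\frac NM\log N)$ coefficients. The sketching complexity stated in [1] is therefore optimal for approximate matching, even with a single match.
- For $b/\ln N\to\infty$ and $b=N^{o(1)}$, the optimal storage $2mb$ is determined up to the factor $\kappa/\rho^2+o(1)$. This factor is below $1.33$ at $\eta=\frac16$ and tends to 1 as $\eta\to\frac12$.
- Shift invariance costs an additive sketch a factor $\Theta(\log N)$ in space. Indeed, the symbols of $\vec x$ at $O(\frac NM\log N)$ publicly random positions form a reliable additive sketch, because at a wrong shift the sampled agreements are independent fair coins.

The sketch in Theorem 2 uses rational frequencies of our choosing, rather than a DFT of prescribed length. We make no claim about decoding time. Since $\kappa\to\infty$ as $\eta\to0$, our lower bounds say nothing about exact matching.

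Bar-Yossef, Jayram, Krauthgamer and Kumar [2] bounded the number of bits in a sketch for approximate matching, up to a logarithmic factor. Yao [3] bounded the number of symbols that must be inspected in a random string. Neither result gives the extra logarithm in Theorems 1 and 3, which is false for general sketches.

Lower bounds on the number of linear measurements are usually proved for Gaussian inputs, as in [4]. Gribelyuk *et al.* [5] lift such bounds to integer matrices and discrete Gaussian inputs of large variance. Jiang, Liu and Yu (see the account in [6]) gain a logarithmic factor between rows and bits for turnstile streams. Both use inputs with a large integer range, whereas our input is fixed to be uniform on $\{\pm1\}^N$.

Our lower bound uses three known ideas. The first is the area theorem together with a symmetry of the coordinates [7], [8]. The second is the comparison of bit flips with erasures [9], [10]. The third is Stam's inequality, of which Kagan [11] gave a discrete version. We prove a variant for mutual information that needs no smoothness or support assumption. In the upper bound, folding and the use of several moduli come from [12], [13] and [1]. The recovery of integer data from few DFT coefficients through cyclotomic structure is studied in [14] and [15].

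## III. Notations

| Symbol | Meaning |
|---|---|
| $N$, $M$ | Lengths of the database and the query |
| $\eta$, $\rho$, $\kappa$ | Mismatch rate, $1-2\eta$, and $-\ln(1-\rho^2)$ |
| $m$, $b$ | Number of coefficients and bits of precision |
| $J$ | Number of stages in the scheme |
| $f_j$ | Number of coefficients stored in stage $j$ |
| $r_j$ | Packing factor of stage $j$ |
| $q_j=r_jf_j$ | Folding period of stage $j$ |

We write $[n]=\{0,\dots,n-1\}$, and $x_{\mathcal A}$ for the restriction of $\vec x$ to a set $\mathcal A$. Entropy and mutual information are in nats. Implied constants may depend on $\mu$, $\eta$ and the constant $\varepsilon$ below, and $N$ is assumed to be large.

## IV. Description of the Scheme

The scheme recovers several foldings of $\vec x$ and correlates them with the query. High precision lets one complex number stand for about $r_j$ entries of a folding.

### A. Sketch of $\vec x$

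Fix $0<\varepsilon\le\frac1{10}$ and an integer $J>1/(1-\mu)$. Set
$$q=\frac{2}{J\rho^2(1-\varepsilon)^6}\,\frac NM\ln N,\qquad\Gamma=\sqrt M\ln N .$$
Note that $q^J>N$. For $1\le j\le J$ choose $q_j=r_jf_j$ such that the $q_j$ are pairwise coprime and $q\le q_j=O(q)$. We require $b\ge\log_2N$. Each $r_j$ is either 1 or a prime at least $1/\varepsilon$ satisfying
$$b\ge\log_2N+\tfrac{r_j}2\log_2(2r_j\Gamma).\tag{1}$$
Stage $j$ stores the coefficients at the frequencies $(k+1/r_j)/f_j$, $k\in[f_j]$. Thus $m=\sum_jf_j$.

### B. Decoder

*Unpacking.* Let $c_j[s]=\sum_{n\equiv s\ (\mathrm{mod}\ q_j)}x[n]$ and $\zeta_j=e^{-2\pi\mathrm i/r_j}$. Entry $s$ of the $f_j$-point inverse DFT of the exact values $X((k+1/r_j)/f_j)$ is $e^{-2\pi\mathrm is/q_j}u_j[s]$, where
$$u_j[s]=\sum_{l\in[r_j]}c_j[s+lf_j]\,\zeta_j^{\,l}.$$
The inverse DFT averages the rounding errors, so the sketch gives an estimate of $u_j[s]$ with error at most $2^{-b}\sqrt N$.

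If $r_j=1$, the decoder rounds this estimate to the nearest integer. Otherwise it finds an integer vector $c'\in[-\Gamma,\Gamma]^{r_j}$ such that $\sum_lc'_l\zeta_j^{\,l}$ is within $2^{-b}\sqrt N$ of the estimate, and subtracts from $c'$ its mean. Lemma 4 shows that with high probability this yields
$$\bar c_j[s]=\sum_nw_j(n-s)\,x[n],\qquad w_j(d)=\mathbf 1\{q_j\mid d\}-\theta_j\mathbf 1\{f_j\mid d\},$$
for all $s$. Here $\theta_j=0$ if $r_j=1$, and $\theta_j=1/r_j$ otherwise.

*Position identification.* For $0\le t\le N-M$, compute $C_j(t)=\sum_{i\in[M]}y[i]\,\bar c_j[t+i]$. Output a position $t$ that passes the test
$$C_j(t)\ge(1-\varepsilon)^2\rho M\quad\text{for all }j.\tag{2}$$

## V. Performance Analysis

The decoder can fail only through one of two events.

- $\mathcal E_1$ (*Unpacking*): some $\bar c_j[s]$ is not recovered.
- $\mathcal E_2$ (*Position identification*): with the true $\bar c_j$, either $\tau$ fails (2) or some $t\ne\tau$ passes it.

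### A. Unpacking

**Lemma 4.** $\mathbb P[\mathcal E_1]=o(1)$.

*Proof.* For $r_j=1$ the error is at most $N^{-1/2}$, so rounding is correct. In general, $c_j[s]$ is a sum of at most $N/q+1\le M$ independent signs. By Hoeffding's inequality and a union bound, all $|c_j[s]|$ are at most $\Gamma$ with probability $1-o(1)$.

Assume this, and let $r=r_j$ be prime. The true vector is then a feasible choice of $c'$. For any feasible $c'$, the algebraic integer
$$\alpha=\sum_l(c'_l-c_j[s+lf_j])\,\zeta_j^{\,l}$$
satisfies $|\alpha|\le2^{1-b}\sqrt N<(2r\Gamma)^{-r/2}$, by (1). Its $r-1$ Galois conjugates include $\alpha$ and $\bar\alpha$, and all have modulus at most $2r\Gamma$. Their product is an integer of modulus at most $|\alpha|^2(2r\Gamma)^{r-3}<1$. Hence $\alpha=0$.

The minimal polynomial of $\zeta_j$ is $1+z+\dots+z^{r-1}$. So $c'$ differs from the true vector by a constant vector, which disappears when the mean is subtracted. ∎

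### B. Position Identification

Expand $C_j(t)=\sum_{i,n}w_j(n-t-i)\,e[i]\,x[\tau+i]\,x[n]$ and separate the terms with $n=\tau+i$:
$$C_j(t)=w_j(\tau-t)\sum_ie[i]+Q_j(t).\tag{3}$$
Here $\sum_ie[i]\ge\rho M$. The noise term $Q_j(t)$ obeys the following bound, proved in Appendix A.

**Lemma 5.** *For every $(\tau,\vec e)$, every $t$, every set $\mathcal J$ of $u\ge1$ stages, every $z>0$ and either sign,*
$$\mathbb P\Big[\pm\sum_{j\in\mathcal J}Q_j(t)\ge z\Big]\le\exp\Big(-\frac{(1-\varepsilon)z^2q}{2uMN}\Big)+N^{-2}.$$

**Lemma 6.** *$\mathbb P[\mathcal E_2]=o(1)$, uniformly in $(\tau,\vec e)$.*

*Proof.* We have $w_j(0)\ge1-\varepsilon$. So $\tau$ fails (2) only if $Q_j(\tau)\le-\varepsilon(1-\varepsilon)\rho M$ for some $j$. By Lemma 5 this has probability $N^{-\Omega(1)}$.

For $t\ne\tau$, let $\mathcal J=\{j:q_j\nmid t-\tau\}$ and $u=|\mathcal J|$. Then $u\ge1$, because $\prod_jq_j>N$. For $j\in\mathcal J$ we have $w_j(\tau-t)\le0$. So $t$ passes only if $\sum_{j\in\mathcal J}Q_j(t)\ge u(1-\varepsilon)^2\rho M$. By Lemma 5 this has probability at most $N^{-u/(J(1-\varepsilon))}+N^{-2}$.

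A given $\mathcal J$ arises from at most $N/q^{J-u}+1\le2N^{u/J}$ values of $t$. A union bound over $t$ completes the proof. ∎

Lemmas 4 and 6 show that the scheme is reliable.

## VI. Sketching Complexity

### A. Upper Bounds

*Proof of Theorem 2.* Let $C_0$ be a large constant. If $b\le C_0\log_2N$, take $r_j=1$ and let the $f_j$ be the first $J$ primes above $q$. Then $m=(1+o(1))Jq=O(\frac NM\ln N)$.

For larger $b$, let $r$ be the largest integer that satisfies (1) in place of $r_j$. Then $r=\Theta(b/\ln N)=O(q)$. Let the $r_j$ be the $J$ largest primes not exceeding $r$. For large $C_0$ they are at least $r/2\ge1/\varepsilon$. Let $f_j$ be the least prime that is at least $q/r_j$ and has not yet been used. By Bertrand's postulate, $f_j=O(q/r)$. Thus $q_j=O(q)$ and $m=O(q/r)$, as claimed.

If $b/\ln N\to\infty$ and $b=N^{o(1)}$, then (1) gives $r=(4+o(1))b/\log_2M$. The prime number theorem gives $r_j\sim r$ and $f_j\sim q/r$. Therefore
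$$2mb\sim\tfrac12Jq\log_2M=\frac1{\rho^2(1-\varepsilon)^6}\,\frac NM\ln N\log_2M .$$
Letting $\varepsilon\to0$ sufficiently slowly finishes the proof. ∎

We will twice use the standard bound [16] for an integer-valued random variable $D$:
$$H(D)\le\tfrac12\ln\big(2\pi e(\mathbb ED^2+\tfrac1{12})\big).\tag{4}$$

*Proof of the upper bound in Theorem 3.* Take $r_j=1$ and primes $q_j\sim q$, and store the foldings $c_j$ themselves. This is a shift-invariant additive sketch in $\bigoplus_j\mathbb Z^{q_j}$, with $T$ acting by cyclic shifts. It is reliable by Lemma 6. By (4), its entropy is at most $(\frac12+o(1))Jq\ln M$. Again let $\varepsilon\to0$ slowly. ∎

### B. Information About a Noisy Copy

We treat two settings together. In both, $v_n=T^nv$ lies in an abelian group $G$.

- In the *additive setting*, $G$ is countable and $g=g'=0$.
- In the *Fourier setting*, $G=\mathbb C^m$, $v=(1,\dots,1)$ and $T=\mathrm{diag}(e^{-2\pi\mathrm i\omega_k})$. The vectors $g$ and $g'$ have independent centered Gaussian real coordinates, with variances $\sigma^2>0$ and $\sigma^2/M$ respectively. Their laws are invariant under $T$.

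Define
$$Z=\sum_nx[n]v_n+g,\qquad Z'=\sum_nx[n]v_n+g',\qquad H_0=I(\vec x;Z').$$
Let $\tilde x$ be obtained from $\vec x$ by flipping each symbol independently with probability $\eta$. Our goal is to show that $I(\tilde x;Z)$ is smaller than $H_0$ by a factor of order $\ln M$.

Let $\mathcal A\subseteq[N]\setminus\{i\}$ contain each element independently with probability $p$. Put
$$\varphi_i(p)=\mathbb E_{\mathcal A}\,I\Big(x[i];\ x[i]v_i+\sum_{l\in\mathcal A}x[l]v_l+g\Big),$$
and define $\psi_i(p)$ in the same way with $g'$ in place of $g$. These functions measure the information about $x[i]$ when a fraction $p$ of the other symbols is unknown.

The area under $\sum_i\psi_i$ equals $H_0$. We will show that $\psi_i(p)$ is at least about $\varphi_i(1)/p$ for $p$ almost down to $1/M$. Integrating $1/p$ then produces the factor $\ln M$.

**Lemma 7 (Area).** *We have $\sum_i\int_0^1\psi_i(p)\,dp=H_0$ and $I(\tilde x;Z)\le\sum_i\int_{1-\rho^2}^1\varphi_i(p)\,dp$.*

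*Proof.* Let $\mathcal C\subseteq[N]$ contain each element independently with probability $s$, and let $F(s)=\mathbb E_{\mathcal C}I(x_{\mathcal C};Z)$. This expectation is multilinear in the $N$ inclusion probabilities, so
$$F'(s)=\sum_i\mathbb E_{\mathcal C}\,I\big(x[i];Z\mid x_{\mathcal C\setminus\{i\}}\big)=\sum_i\varphi_i(1-s).$$
The last step subtracts the known terms from $Z$. Also $F(0)=0$. The same computation for $Z'$, integrated over $[0,1]$, gives the first claim.

For the second claim it suffices to show $I(\tilde x;Z)\le F(\rho^2)$. Replace the symbols $\tilde x[i]$ one at a time by the output of an erasure channel that reveals $x[i]$ with probability $\rho^2$. Let $V$ denote the current outputs at the other coordinates. Given $V$, the chain $Z\to x[i]\to\tilde x[i]$ is Markov. The strong data processing inequality for the binary symmetric channel holds for every input law [10], and gives
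$$I(Z;\tilde x[i]\mid V)\le\rho^2I(Z;x[i]\mid V).$$
The right side is the conditional information in the erasure output. So no replacement decreases the total information. ∎

The next lemma is the only place where shift invariance is used.

**Lemma 8 (No symbol is exposed).** *For every $i$ and $p>0$, $\psi_i(p)\le2H_0/(pN)$.*

*Proof.* Define $\beta_i$ like $\psi_i(p)$, but keep only the terms with $l<i$ in the sum over $\mathcal A$. Removing independent summands cannot decrease information, so $\psi_i(p)\le\beta_i$. Removing the term $l=0$ from the definition of $\beta_{i+1}$ and applying $T^{-1}$ shows that $\beta_{i+1}\le\beta_i$.

Now let $\mathcal A$ be a random subset of $[N]$ of density $p$. The chain rule, taken in decreasing order of index, gives
$$p\sum_i\beta_i=\mathbb E_{\mathcal A}\,I\big(x_{\mathcal A};Z'\mid x_{[N]\setminus\mathcal A}\big)\le H_0 .$$
Hence $\psi_i(p)\le H_0/(p(i+1))$. Reversing the order of the indices gives $\psi_i(p)\le H_0/(p(N-i))$. One of $i+1$ and $N-i$ is at least $N/2$. ∎

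Let $\xi$ be a uniform sign, and let $U$ be a $G$-valued random variable independent of $\xi$. For a fixed $v\in G$, write
$$\Delta(U)=\mathbb E\big[\mathbb E[\xi\mid\xi v+U]^2\big].$$
Pinsker's inequality gives $\Delta(U)\le2I(\xi;\xi v+U)$. By Jensen's inequality, adding an independent summand to $U$ cannot increase $\Delta(U)$. The following lemma is proved in Appendix B.

**Lemma 9 (Stam-type inequality).** *Let $\xi,U_1,\dots,U_\nu$ be independent, and let each $U_j$ have a density with respect to counting or Lebesgue measure on $G$. If $0<\delta\le\frac12$ and $\sum_j\Delta(U_j)\le\delta\nu$, then*
$$I\Big(\xi;\ \xi v+\sum_jU_j\Big)\le\frac{\sum_j\Delta(U_j)}{2(1-\delta)^3\nu^2}+3e^{-\delta^2\nu/16}.$$

**Lemma 10 (Noise sensitivity).** *If $H_0\le\frac NM\ln^3N$, then*
$$I(\tilde x;Z)\le(1+o(1))\,\frac{\kappa H_0}{\ln M}+N^{-2},$$
*where the $o(1)$ term does not depend on $G$, $T$, $v$ or $\sigma$.*

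*Proof.* Set
$$\delta=\frac1{\ln N},\qquad p_0=\frac{\ln^5N}M,\qquad p_1=\frac{1-\rho^2}{\ln^4N}.$$
Fix $i$, $p\in[1-\rho^2,1]$ and $s\in[p_0,p_1]$. Let $\nu=\lfloor p/s\rfloor$. Then $\lfloor\ln^4N\rfloor\le\nu\le M$ and $\nu\ge(1-\delta)p/s$.

*Splitting the unknown symbols.* Assign each $l\ne i$ independently to at most one of the sets $\mathcal A_0,\dots,\mathcal A_\nu$. Use probability $p-\nu s$ for $\mathcal A_0$ and probability $s$ for each other set. The union has density $p$. For $1\le j\le\nu$ let
$$U_j=\sum_{l\in\mathcal A_j}x[l]v_l+g'_j,$$
where the $g'_j$ are independent copies of $g'$. Given the sets, the $U_j$ are independent. Since $\nu\le M$, the observation defining $\varphi_i(p)$ has the law of $x[i]v_i+\sum_jU_j$ plus an independent summand. Hence
$$\varphi_i(p)\le\mathbb E\,I\Big(x[i];\ x[i]v_i+\sum_jU_j\Big),\tag{5}$$
where the expectation is over the sets.

Let $\Delta_j=\Delta(U_j)$, computed for the step $v_i$ with the sets fixed. It is a decreasing function of $\mathcal A_j$. By Lemma 8,
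$$\mathbb E\Delta_j\le2\psi_i(s)\le4\delta^2.$$

*Checking the hypothesis of Lemma 9.* We can generate $\mathcal A_2,\dots,\mathcal A_\nu$ by deleting the elements of $\mathcal A_1$ from disjoint random sets of density $s/(1-s)$ that are independent of $\mathcal A_1$. So $\mathbb E[\prod_{j\ge2}e^{\Delta_j}\mid\mathcal A_1]$ is an increasing function of $\mathcal A_1$, while $e^{\Delta_1}$ is decreasing. By Harris's inequality, these two functions have nonpositive covariance. Induction on $\nu$, together with $e^z\le1+2z$ on $[0,1]$, gives
$$\mathbb E\,e^{\sum_j\Delta_j}\le\prod_j\mathbb E\,e^{\Delta_j}\le e^{8\delta^2\nu}.$$
Thus $\mathbb P[\sum_j\Delta_j>\delta\nu]\le e^{-(\delta-8\delta^2)\nu}\le N^{-4}$.

On this event we bound the information in (5) by $\ln2$. Otherwise we apply Lemma 9, whose last term is at most $N^{-4}$. The result is
$$\varphi_i(p)\le\frac{\psi_i(s)}{(1-\delta)^3\nu}+N^{-3}\le\frac{s\,\psi_i(s)}{(1-\delta)^4\,p}+N^{-3}.$$

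*Integrating over scales.* Divide by $s$, integrate over $s\in[p_0,p_1]$, and sum over $i$. The first part of Lemma 7 gives
$$\sum_i\varphi_i(p)\le\frac{H_0}{(1-\delta)^4\,p\,\ln(p_1/p_0)}+N^{-2}.$$
Now $\ln(p_1/p_0)=(1-o(1))\ln M$ and $\int_{1-\rho^2}^1dp/p=\kappa$. The second part of Lemma 7 completes the proof. ∎

### C. Lower Bounds

*Proof of Theorem 1 and of the lower bound in Theorem 3.* Fix $\eta'\in(0,\eta)$, and define $\tilde x$ and $\kappa'$ using $\eta'$ in place of $\eta$. Let $\tau$ be uniform on the $N_0=N-M+1$ positions. Let $W_t=t+[M]$ and $\vec y=\tilde x_{W_\tau}$. This query has at most $\eta M$ mismatches with probability $1-o(1)$, so the decoder succeeds with probability at least $P-o(1)$. By averaging, we may fix the frequencies and any other randomness of the scheme.

Let $S$ be the stored sketch. It is independent of $\tau$, and each $\tilde x_{W_t}$ is uniform. Fano's inequality gives
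$$(P-o(1))\ln N\le I(\tau;\vec y\mid S)\le M\ln2-H(\vec y\mid S,\tau)=\frac1{N_0}\sum_tI(\tilde x_{W_t};S).$$
For $t$ in one residue class modulo $M$, the windows are disjoint and their contents are independent. The corresponding terms therefore sum to at most $I(\tilde x;S)$. It follows that
$$(P-o(1))\frac NM\ln N\le I(\tilde x;S)\le I(\tilde x;Z)+H(S\mid Z).$$
Lemma 10 now yields
$$(P-o(1))\frac NM\ln N\le\frac{\kappa'H_0}{\ln M}+H(S\mid Z).\tag{6}$$
If $H_0>\frac NM\ln^3N$, so that the lemma does not apply, then (6) holds trivially.

In the additive setting, $S=Z$ and $H_0=H(Z)$. Letting $\eta'\to\eta$ in (6) proves the lower bound in Theorem 3.

In the Fourier setting, take $\sigma=2^{-b}\sqrt N$, which is the rounding step for $X(\omega_k)$. Each of the $2m$ real coordinates of $\sum_nx[n]v_n$ has variance at most $N$. The Gaussian capacity bound gives
$$H_0\le m\ln(1+4^bM)\le(1+o(1))\,m\,(1+2b/\log_2M)\ln M .$$

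To bound $H(S\mid Z)$, consider one real coordinate and round $Z$ to the grid $\sigma\mathbb Z$. The stored value differs from this by an integer number $D$ of steps. We have $|D|\le1+|\chi|$, where $\chi$ is the standard normal variable that generates the noise in that coordinate. So $\mathbb ED^2\le4$, and (4) gives $H(D)<\frac52$. Hence $H(S\mid Z)\le5m$.

Substituting both estimates in (6) and letting $\eta'\to\eta$ proves Theorem 1. ∎

## Appendix A: Tail Bound for the Noise Terms

*Proof of Lemma 5.* The function $w_j$ has period $q_j$. Over one period, $\sum|w_j|\le2$ and $\sum w_j^2\le1$. So on any interval of $\ell$ integers,
$$\sum|w_j|\le2\Big(\frac\ell q+1\Big),\qquad\sum w_j^2\le\frac\ell q+1,\qquad\Big|\sum w_jw_k\Big|\le4\Big(\frac\ell{q^2}+1\Big)\quad(j\ne k).$$
For the last bound, expand the product into four indicator functions, and use coprimality and $\theta_j/f_j\le1/q_j$.

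Put $w=\sum_{j\in\mathcal J}w_j$ and $W=\tau+[M]$. Define an $N\times N$ matrix by
$$A_{kn}=e[k-\tau]\,w(n-k+\tau-t)\qquad(k\in W,\ n\ne k),$$
with all other entries zero. Let $B_{nk}=A_{kn}+A_{nk}$ for $k<n$, and $B_{nk}=0$ otherwise. Then
$$Q:=\sum_{j\in\mathcal J}Q_j(t)=\sum_nx[n]\,(\mathbf B\vec x)_n .$$

Both $A_{kn}$ and $A_{nk}$ are nonzero only if $k,n\in W$. Since $q\to\infty$ and $M+q=o(N)$,
$$\|\mathbf B\|_F^2\le\sum_{k,n}A_{kn}^2+\sum_{k,n\in W}A_{kn}^2\le(1+o(1))\frac{uMN}q .$$
The absolute row sums of $\mathbf A$ are $O(N/q)$, and its absolute column sums are $O(M/q+1)$. Schur's test, applied to the matrix $(|A_{kn}|)$, gives
$$\|\mathbf B\|_{\mathrm{op}}^2=O\Big(\frac Nq\Big(\frac Mq+1\Big)\Big)\le N^{-\Omega(1)}\,\frac{MN}q .$$

By [17, Theorem 2.1], there is an absolute constant $c>0$ such that
$$\mathbb P\big[\|\mathbf B\vec x\|_2>\|\mathbf B\|_F+h\big]\le2e^{-ch^2/\|\mathbf B\|_{\mathrm{op}}^2}\qquad(h>0).$$
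Therefore $V=\|\mathbf B\vec x\|_2^2$ is at most $V_0=\frac{uMN}{(1-\varepsilon)q}$, except with probability at most $N^{-2}$.

Finally, $(\mathbf B\vec x)_n$ depends only on the $x[k]$ with $k<n$, and $\cosh h\le e^{h^2/2}$. Successive conditioning gives $\mathbb E\,e^{\pm\lambda Q-\lambda^2V/2}\le1$. Markov's inequality with $\lambda=z/V_0$ yields $\mathbb P[\pm Q\ge z,\ V\le V_0]\le e^{-z^2/(2V_0)}$. ∎

## Appendix B: The Stam-Type Inequality

*Proof of Lemma 9.* For $a=\pm1$, let $P_a$ be the law of $av+\sum_jU_j$. We construct one probability measure $R$ that is close to both laws.

Let $p_j^{\pm}$ be the density of $U_j\pm v$. Set
$$s_j=\frac{p_j^+-p_j^-}{p_j^++p_j^-},\qquad h_j=\frac{2p_j^+p_j^-}{p_j^++p_j^-},$$
with both equal to zero where the denominator vanishes. Then $s_j$ is the posterior mean of $\xi$ given $\xi v+U_j$. Writing $\Delta_j=\Delta(U_j)$, we have
$$h_j=p_j^+(1-s_j)=p_j^-(1+s_j),\qquad\int h_j=1-\Delta_j .\tag{7}$$

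Let $D=\sum_j(1-\Delta_j)\ge(1-\delta)\nu$. Define
$$R=\frac1D\sum_jh_j*\mathrm{Law}\Big(\sum_{l\ne j}U_l\Big),\qquad\Lambda_a=\frac1D\sum_j\big(1-a\,s_j(av+U_j)\big).$$
By (7), every bounded measurable $f$ satisfies
$$\int f\,dR=\mathbb E\Big[\Lambda_a\,f\Big(av+\sum_jU_j\Big)\Big].$$
So $\mathbb E\Lambda_a=1$, and $dR/dP_a$ is the conditional expectation of $\Lambda_a$ given $av+\sum_jU_j$.

The summands of $\Lambda_a$ are independent and lie in $[0,2/D]$. Independence and Hoeffding's inequality give
$$\frac12\sum_a\operatorname{Var}\Lambda_a\le\frac{\sum_j\Delta_j}{D^2},\qquad\mathbb P[\Lambda_a<1-\delta]\le e^{-\delta^2D^2/(2\nu)}\le\gamma:=e^{-\delta^2\nu/8}.\tag{8}$$
We may assume $\gamma\le\frac12$, since otherwise the claimed bound exceeds $\ln2$.

For any probability measure $R'$, the mutual information in the lemma is at most $\frac12\sum_aD_{\mathrm{KL}}(P_a\|R')$. Take $R'=(1-\gamma)R+\frac\gamma2(P_{+1}+P_{-1})$. Then $R'\ge(1-\gamma)(R+\frac\gamma2P_a)$, and Jensen's inequality gives
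$$D_{\mathrm{KL}}(P_a\|R')\le2\gamma+\mathbb E\big[-\ln(\Lambda_a+\gamma/2)\big].$$

For all $\lambda\ge0$,
$$-\ln(\lambda+\gamma/2)\le(1-\lambda)+\frac{(\lambda-1)^2}{2(1-\delta)}+\ln(2/\gamma)\,\mathbf 1\{\lambda<1-\delta\}.$$
For $\lambda<1-\delta$ this is immediate. For $\lambda\ge1-\delta$ it follows from $\lambda-1-\ln\lambda=\int_1^\lambda\frac{t-1}t\,dt$.

Taking expectations and using (8), we get
$$I\Big(\xi;\ \xi v+\sum_jU_j\Big)\le\frac{\sum_j\Delta_j}{2(1-\delta)^3\nu^2}+\gamma\big(2+\ln(2/\gamma)\big).$$
The last term is at most $3\sqrt\gamma$, because $(2+\ln2+t)e^{-t/2}\le3$ for $t\ge0$. ∎
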